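# STRICT CONVEXITY IN ULTRAPOWERS OF BANACH SPACES WITH NONTRIVIAL TYPE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Pastor's second-order test recognizes strictly convex locally Lipschitz functions in every Banach space. We ask which finite-dimensional properties of the space guarantee that some function passes the test. We prove that a space $X$ with nontrivial type has an equivalent uniformly convex norm if and only if its ultrapower has an equivalent strictly convex norm, and if and only if $\ell_1(X)^{**}$ has one. It follows that type $p$ and cotype $q$ guarantee a strictly convex norm only when $p=q=2$.

We apply this to monotone mappings. If $X$ carries a uniformly monotone mapping on an open set, then either $X$ has an equivalent uniformly convex norm, or its ultrapower carries such a mapping but no lower semicontinuous strictly convex function. The second case occurs, with modulus $t^q$ for every $q>3$.

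2020 AMS *Mathematics subject classification.* Primary 46B03, 46B08, 47H05, 52A41.

*Keywords and phrases.* Strict convexity, ultrapower, type, superreflexivity, uniformly monotone mapping.

**1. Introduction and preliminaries.** The usual way to rule out multiple solutions of a convex minimization problem is to add a strictly convex term. One then needs to recognize strictly convex functions, and to know that the space has any.

The first task was settled by Pastor. For a locally Lipschitz function $f$ with Clarke generalized gradient $\partial_cf$, consider the quotients $\langle y^*-x^*,h\rangle/t$, where $x^*\in\partial_cf(x)$ and $y^*\in\partial_cf(x+th)$. Let $f'^{l}_+(x;h,h)$ be their lower limit as $t\downarrow0$, and $f'^{U}(x;h,h)$ their upper limit as $t\to0$.

**Theorem 1.1** [**16**, Theorem 4.2]. *A locally Lipschitz function $f$ on an open convex subset $U$ of a Banach space is strictly convex exactly when, for all $x\in U$ and all unit vectors $h$,*

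(i) $f'^{l}_+(x;h,h)\ge0$,

(ii) *the points $z$ with $f'^{U}(z;h,h)>0$ are dense in $(x+\mathbf Rh)\cap U$.*

This is deduced in [**16**] from a test of the same form for strict monotonicity of arbitrary set-valued mappings. Further relations between strict convexity and strict monotonicity, in Hilbert spaces, are given in [**3**].

Our subject is the second task. The conditions above are checked on one line at a time, so it is natural to ask what the finite-dimensional subspaces must look like for the conditions to be satisfiable. Section 2 makes this question precise and recalls earlier work. In Section 3 we answer it for spaces with nontrivial type: nothing less than superreflexivity suffices (Theorem 3.2). In Section 4 we show that even a uniformly monotone mapping can exist on a space where (i) and (ii) are incompatible. Section 5 examines the assumption on type.

All Banach spaces are real and nonzero, and $B_X$ is the closed unit ball of $X$. For subsets of an ordered set, $A<B$ means that each element of $A$ precedes each element of $B$.

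A real function $f$ on a convex set is *quasiconvex* if its sublevel sets are convex. It is *strictly quasiconvex* if $f(z)<\max\{f(x),f(y)\}$ whenever $x\neq y$ and $z$ lies in the open segment between them. Strictly convex functions and strictly convex norms are strictly quasiconvex.

A mapping $F:U\to X^*$, $U\subset X$, is *uniformly monotone* if
$$\langle F(x)-F(y),x-y\rangle\ge\omega(\|x-y\|)\quad\text{for all distinct }x,y\in U,$$
where the *modulus* $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing. Continuity is not required. Set-valued mappings with nonempty values reduce to this case by taking a selection.

We fix a free ultrafilter $\mathcal U$ on $\mathbf N$, and "for most $n$" means for all $n$ in a member of $\mathcal U$. The *ultraproduct* $(X_n)_{\mathcal U}$ consists of the bounded sequences $(x_n)$, $x_n\in X_n$, with the seminorm $\lim_{\mathcal U}\|x_n\|$, modulo its kernel. If all $X_n$ equal $X$, we get the *ultrapower* $X_{\mathcal U}$.

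A space is *finitely representable* in $X$ if its finite-dimensional subspaces embed in $X$ with distortion arbitrarily close to $1$. The ultrapower is such a space. The space $X$ is *superreflexive* if all such spaces are reflexive. Superreflexivity and Rademacher type and cotype pass to finitely representable spaces. *Nontrivial type* means type $p$ for some $p>1$.

**Proposition 1.1** [**8, 12, 18**]. (a) *$X$ is superreflexive if and only if $X_{\mathcal U}$ is reflexive, and if and only if $X$ has an equivalent uniformly convex norm.*

(b) *$X$ fails to have nontrivial type if and only if there is $\kappa>0$ such that, for every $N$, some $x_1,\dots,x_N\in B_X$ satisfy $\|\sum a_ix_i\|\ge\kappa\sum|a_i|$ for all $a\in\mathbf R^N$.*

A bounded sequence $(z_j)$ *generates the spreading model* $(e_i)$ if the limits
$$\Big\|\sum_{i=1}^Na_ie_i\Big\|:=\lim_{\substack{j_1\to\infty\\ j_1<\dots<j_N}}\Big\|\sum_{i=1}^Na_iz_{j_i}\Big\|$$
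exist for all $N$ and all $a\in\mathbf R^N$. Every subsequence of $(e_i)$ is then isometrically equivalent to $(e_i)$. We speak of an *$\ell_1$ spreading model* if $(e_i)$ is equivalent to the unit vector basis of $\ell_1$.

**Proposition 1.2** [**1, 5**]. *Let $(z_j)$ be a bounded sequence in a Banach space.*

(a) (Kadec and Pełczyński) *If no subsequence converges weakly, then some subsequence is basic.*

(b) (Brunel and Sucheston) *Some subsequence generates a spreading model.*

(c) (Rosenthal) *Some subsequence is either weakly Cauchy or equivalent to the unit vector basis of $\ell_1$.*

**Proposition 1.3** [**6**]. *Every order continuous Banach lattice, in particular every abstract $L_1$ space, has an equivalent strictly convex lattice norm.*

**2. Choice of the class of spaces.** Every separable space has an equivalent strictly convex norm, whatever its finite-dimensional subspaces are. The meaningful question is therefore whether *all* spaces finitely representable in a given $X$ have one. The first space to test is $X_{\mathcal U}$.

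The isometric version is elementary: the natural norm of $X_{\mathcal U}$ is strictly convex exactly when $X$ is uniformly convex. An equivalent norm on $X_{\mathcal U}$, however, need not come from norms on $X$. For instance, $(\ell_1)_{\mathcal U}$ is an abstract $L_1$ space and so has an equivalent strictly convex norm, although $\ell_1$ is not reflexive.

Spaces with no equivalent strictly convex norm were found by Day [**7**] ($\ell_\infty(\Gamma)$ for uncountable $\Gamma$) and Bourgain [**4**] ($\ell_\infty/c_0$). Others occur among spaces of continuous functions on trees [**10**] and on ordered compacta [**11**], and among duals of James tree spaces [**2**]. Orihuela, Smith and Troyanski [**15**] characterized the existence of a strictly convex norm in linear topological terms.

All the examples just listed have trivial type, and we know of no published example with nontrivial type. We will obtain one from *every* space with nontrivial type that is not superreflexive. The first nonreflexive spaces with nontrivial type are due to James, and the following result describes how close they can be to Hilbert space.

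**Theorem 2.1** (Pisier and Xu [**19**], see also [**18**]). *If $1<p\le2\le q<\infty$ and $(p,q)\ne(2,2)$, then there is a nonreflexive Banach space of type $p$ and cotype $q$.*

Two ingredients of our argument have a history. Stabilizing a monotone quantity along a decreasing sequence is the method of [**7, 4**], and it is applied to intervals in [**11**]. The closeness of interlacing averages in nonreflexive spaces with nontrivial type was used by Raynaud [**20**] and Kalton [**13**] to obstruct uniform embeddings. Here it serves to show that the stabilized infimum is attained.

**3. Strict convexity in ultraproducts.** We exclude strictly convex functions by establishing the following stronger property.

**Definition 3.1.** A Banach space has the *plateau property* if every lower semicontinuous quasiconvex real function on a nonempty open convex subset is constant on some nonseparable convex set.

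Such a space has no equivalent strictly convex norm, and no locally Lipschitz function on a nonempty open convex subset satisfies both conditions of Theorem 1.1.

Let $N_n$ be positive integers with $\lim_{\mathcal U}N_n=\infty$. Let $T$ be the set of sequences $t=(t_n)$ with $t_n\in\{1,\dots,N_n\}$, two sequences being identified if they agree for most $n$. It is linearly ordered by putting $s<t$ when $s_n<t_n$ for most $n$. An interval $[a,b]\subset T$ is called *long* if $\lim_{\mathcal U}(b_n-a_n)=\infty$. The set $T$ itself is a long interval.

**Lemma 3.1.** (a) *Every long interval contains long intervals $J<J'$.*

(b) *The intersection of a decreasing sequence of long intervals contains a long interval.*

*Proof.* For (a), halve the interval in each coordinate.

For (b), let $I_k=[a^k,b^k]$, and let $I_k(n)$ be the set of integers from $a_n^k$ to $b_n^k$. Say that $k$ is admissible for $n$ if $k\le n$, if $I_1(n)\supset\dots\supset I_k(n)$, and if $I_k(n)$ has at least $k$ elements. Each fixed $k$ is admissible for most $n$. Let $k(n)$ be the largest admissible index, when there is one. The endpoints of the sets $I_{k(n)}(n)$ define a long interval contained in every $I_k$. □

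**Definition 3.2.** A bounded family $(y_t)_{t\in T}$ in a Banach space is a *ladder* if it has the following two properties.

(L1) There is $\theta>0$ such that, whenever $A<B$, the convex hulls of $\{y_t:t\in A\}$ and $\{y_t:t\in B\}$ are at distance at least $\theta$.

(L2) The numbers
$$\rho_m=\sup\Big\{\Big\|\frac1m\sum_{i=1}^m(y_{s_i}-y_{t_i})\Big\|:\{s_1,t_1\}<\dots<\{s_m,t_m\}\Big\}$$
tend to $0$. No order is prescribed between $s_i$ and $t_i$.

**Proposition 3.1.** *A Banach space containing a ladder has the plateau property.*

*Proof.* For a long interval $I$, let $C_I$ be the closed convex hull of $\{y_t:t\in I\}$. Let $f$ be lower semicontinuous and quasiconvex on a nonempty open convex set. After a translation and a dilation, this set contains $C_T$. Replacing $f$ by $\arctan f$, we may assume that $f$ is bounded.

1\. Put $\alpha(I)=\inf_{C_I}f$. This number does not decrease when $I$ shrinks. Choose long intervals $T=I_1\supset I_2\supset\cdots$ with
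$$\alpha(I_{k+1})\ge\sup\{\alpha(J):J\subset I_k\text{ long}\}-1/k.$$
By Lemma 3.1(b), some long interval $I$ lies in all of them. For every long $J\subset I$ and every $k$,
$$\alpha(I)\le\alpha(J)\le\alpha(I_{k+1})+1/k\le\alpha(I)+1/k.$$
Thus $\alpha(J)$ has the same value $\alpha$ for all long $J\subset I$.

2\. We claim that $f$ attains the value $\alpha$ on $C_J$ for every long $J\subset I$. Using Lemma 3.1(a), choose long intervals $J_\sigma$, indexed by finite binary words, with
$$J_\varnothing=J,\qquad J_{\sigma0}\cup J_{\sigma1}\subset J_\sigma,\qquad J_{\sigma0}<J_{\sigma1}.\tag{1}$$
Consider the Minkowski averages
$$A_k=2^{-k}\sum_{|\sigma|=k}C_{J_\sigma}.$$
The sets $C_{J_\sigma}$ are convex, so $A_{k+1}\subset A_k\subset C_J$. Moreover, $A_k$ lies in the closed convex hull of the points $2^{-k}\sum_{|\sigma|=k} y_{t_\sigma}$ with $t_\sigma\in J_\sigma$. Hence $\operatorname{diam}A_k\le\rho_{2^k}$.

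By step 1, each $C_{J_\sigma}$ contains a point at which $f\le\alpha+1/k$. Averaging these points over $|\sigma|=k$ gives, by quasiconvexity, a point $a_k\in A_k$ with $f(a_k)\le\alpha+1/k$. By (L2), the sequence $(a_k)$ is Cauchy. Its limit $a$ belongs to $C_J$, and lower semicontinuity gives $f(a)\le\alpha$. Hence $f(a)=\alpha$.

3\. The set $P=\{a\in C_I:f(a)\le\alpha\}$ is convex, and $f=\alpha$ on $P$. Take a system (1) with $J=I$ and apply Lemma 3.1(b) along each infinite branch. This gives continuum many disjoint long subintervals of $I$. Each of them contributes a point of $P$ by step 2. By (L1), these points are at mutual distance at least $\theta$, so $P$ is nonseparable. □

**Theorem 3.1.** *Let $Y=(X_n)_{\mathcal U}$. Suppose that $Y$ contains a bounded sequence none of whose subsequences converges weakly or generates an $\ell_1$ spreading model. Then $Y$ has the plateau property.*

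*Proof.* We construct a ladder in $Y$ from the given sequence $(z_j)$.

1\. By Proposition 1.2(a), we may assume that $(z_j)$ is basic, with basis constant $K$. It is not weakly null. Passing to a subsequence, we get $z^*\in B_{Y^*}$ and $\delta>0$ with $\langle z^*,z_j\rangle\ge\delta$ for all $j$. If $u\in\operatorname{conv}\{z_j:j\le k\}$ and $v\in\operatorname{conv}\{z_j:j>k\}$, then
$$\|u-v\|\ge\frac{\|v\|}{1+K}\ge\frac{\delta}{1+K}=:\theta.\tag{2}$$
Passing to a further subsequence, we may assume that $(z_j)$ generates a spreading model $(e_i)$. This is a basic sequence in the completion of its span, and it also satisfies (2).

2\. By assumption, $(e_i)$ is not equivalent to the basis of $\ell_1$. Since it is isometrically equivalent to all its subsequences, Proposition 1.2(c) shows that it is weakly Cauchy. Hence $d_i=e_{2i-1}-e_{2i}$ tends weakly to $0$.

Given $\varepsilon>0$, Mazur's theorem provides a convex combination with $\|\sum_{i=1}^k\lambda_id_i\|<\varepsilon$. Each shift $\sum_i\lambda_id_{i+j}$ has the same norm. The sum of the shifts with $0\le j<m$ differs from $d_1+\dots+d_m$ by at most $2k\|d_1\|$ in norm. Therefore
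$$\|d_1+\dots+d_m\|\le\varepsilon m+2k\|d_1\|\quad\text{for every }m.\tag{3}$$

3\. Call an $N$-tuple $x_1,\dots,x_N$ in a Banach space *good* if
$$\bigg|\Big\|\sum a_ix_i\Big\|-\Big\|\sum a_ie_i\Big\|\bigg|\le\frac1N\sum|a_i|\quad\text{for all }a\in\mathbf R^N.$$
Fix $N$. The limits defining the spreading model and the ultraproduct norm are uniform for $a$ in a compact set. Thus $z_{j+1},\dots,z_{j+N}$ satisfy this inequality with $1/(2N)$ in place of $1/N$ when $j$ is large, and the $n$th coordinates of their representatives form a good tuple in $X_n$ for most $n$.

Let $N_n$ be the largest $N\le n$ for which $X_n$ contains a good $N$-tuple, and fix such a tuple $x^n_1,\dots,x^n_{N_n}$. Then $\lim_{\mathcal U}N_n=\infty$. Form $T$ from these integers and put $y_t=(x^n_{t_n})_n\in Y$. We obtain
$$\Big\|\sum a_iy_{t_i}\Big\|=\Big\|\sum a_ie_i\Big\|\quad\text{whenever }t_1<t_2<\dots<t_N.$$
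Now (2) gives (L1). For (L2), group the terms $y_{s_i}-y_{t_i}$ according to whether $s_i<t_i$ or $s_i>t_i$, and apply (3) to each group. This yields $\rho_m\le\varepsilon+4k\|d_1\|/m$, so $\rho_m\to0$. Proposition 3.1 applies. □

We can now prove the main result.

**Theorem 3.2.** *For a Banach space $X$ with nontrivial type, the following are equivalent.*

(i) *$X$ has an equivalent uniformly convex norm.*

(ii) *Every Banach space finitely representable in $X$ has an equivalent strictly convex norm.*

(iii) *$X_{\mathcal U}$ has an equivalent strictly convex norm.*

(iv) *Some nonempty open convex subset of $X_{\mathcal U}$ carries a lower semicontinuous strictly quasiconvex function.*

(v) *$\ell_1(X)^{**}$ has an equivalent strictly convex norm, not necessarily a dual one.*

*If these conditions fail, then $X_{\mathcal U}$ has the plateau property.*

*Proof.* The implication (i) ⇒ (ii) follows from Proposition 1.1(a), and (ii) ⇒ (iii) ⇒ (iv) are immediate.

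Suppose that (i) fails. Then $X_{\mathcal U}$ is not reflexive, so it contains a bounded sequence with no weakly convergent subsequence. As $X_{\mathcal U}$ has nontrivial type, none of its sequences generates an $\ell_1$ spreading model. By Theorem 3.1, it has the plateau property, and (iv) fails.

(v) ⇒ (iii). The space $X_{\mathcal U}$ embeds isometrically in $\ell_1(X)^{**}=\ell_\infty(X^*)^*$, with $(x_n)$ acting by $(x_n^*)\mapsto\lim_{\mathcal U}\langle x_n^*,x_n\rangle$.

(i) ⇒ (v). We may assume that $X$ is uniformly convex. Then $Z=X^*$ is uniformly smooth, so there is a function $\tau$ with $\tau(t)=o(t)$ as $t\downarrow0$ and
$$\|z+th\|+\|z-th\|\le2+\tau(t)\quad\text{for }z,h\in B_Z.$$
For $\varphi\in\ell_\infty(Z)^*$ and $0\le g\in\ell_\infty$, put
$$|\varphi|(g)=\sup\{\varphi(z):\|z_n\|\le g_n\text{ for all }n\}.$$
This is additive in $g$, because a sequence dominated by $g+g'$ splits proportionally into sequences dominated by $g$ and $g'$. So $|\varphi|$ extends to a positive element of the abstract $L_1$ space $\ell_\infty^*$. Its norm is $\|\varphi\|$, and $|\varphi+\psi|\le|\varphi|+|\psi|$. Let $Q$ be the lattice norm on $\ell_\infty^*$ given by Proposition 1.3. Then $\varphi\mapsto Q(|\varphi|)$ is an equivalent norm.

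Suppose that $\varphi$, $\psi$ and $(\varphi+\psi)/2$ all have new norm $1$. Then $Q((|\varphi|+|\psi|)/2)=1$, so $|\varphi|=|\psi|=:\mu$. The element $\nu=|\varphi+\psi|/2$ satisfies $\nu\le(\nu+\mu)/2\le\mu$ and $Q(\nu)=Q(\mu)$, so $\nu=\mu$. In particular, $\|\varphi+\psi\|=2\|\mu\|$. For $z,h$ in the unit ball of $\ell_\infty(Z)$,
$$(\varphi+\psi)(z)+t(\varphi-\psi)(h)\le\mu\big((\|z_n+th_n\|+\|z_n-th_n\|)_n\big)\le(2+\tau(t))\|\mu\|.$$
Taking suprema over $z$ and $h$ gives $t\|\varphi-\psi\|\le\tau(t)\|\mu\|$. Letting $t\downarrow0$, we get $\varphi=\psi$. □

**Corollary 3.1.** *Let $1<p\le2\le q<\infty$. All Banach spaces of type $p$ and cotype $q$ have equivalent strictly convex norms if and only if $p=q=2$. In every other case, one of them has the plateau property.*

*Proof.* A space of type 2 and cotype 2 is isomorphic to a Hilbert space by Kwapień's theorem, see [**1**]. In the other cases, apply Theorem 3.2 to a space given by Theorem 2.1. □

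**4. Uniform monotonicity.** Theorem 3.2 applies to every space carrying a uniformly monotone mapping, because the assumption on type then holds automatically.

**Lemma 4.1.** *If a nonempty open subset of $X$ carries a uniformly monotone mapping, then $B_X$ carries a bounded one, and $X$ has nontrivial type.*

*Proof.* A monotone mapping is locally bounded at interior points of its domain [**17**, Theorem 2.28]. After a translation and a dilation, we obtain $F:B_X\to X^*$ with some modulus $\omega$ and with $\|F(x)\|\le M$ for all $x$.

Suppose that $X$ has trivial type. Fix $L\ge2$, put $N=\sum_{l=1}^L3\cdot2^l$, and take $\kappa$ and $x_1,\dots,x_N$ from Proposition 1.1(b). For a probability vector $a\in\mathbf R^N$, define $\Phi(a)_i=\langle F(\sum_ja_jx_j),x_i\rangle$. Then $|\Phi(a)_i|\le M$ and
$$\langle\Phi(a)-\Phi(b),a-b\rangle\ge\omega(\kappa\|a-b\|_1)\quad\text{for }a\ne b.\tag{4}$$
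Both properties survive averaging $\pi^{-1}\circ\Phi\circ\pi$ over all coordinate permutations $\pi$. We may therefore assume that $\Phi$ commutes with permutations.

Divide the coordinates into levels $l=1,\dots,L$, where level $l$ has $3\cdot2^l$ elements. Let $a$ equal $2^{-l}/(3L)$ on level $l$. Then $\Phi(a)$ has a constant value $\phi_l$ on that level. For each $l<L$, match $2^{l+1}$ coordinates of level $l$ with the same number from level $l+1$. The pairs can be taken disjoint, since $2^l+2^{l+1}=3\cdot2^l$. Let $b$ arise from $a$ by exchanging the entries in every pair. Then
$$\|a-b\|_1=\frac{2(L-1)}{3L}\ge\frac13,\qquad\langle\Phi(a)-\Phi(b),a-b\rangle=\frac2{3L}\sum_{l<L}(\phi_l-\phi_{l+1})\le\frac{4M}{3L}.$$
For large $L$ this contradicts (4). □

**Theorem 4.1.** *Suppose that a nonempty open subset of $X$ carries a uniformly monotone mapping. Then so does the open unit ball of $X_{\mathcal U}$, and exactly one of the following holds.*

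(i) *$X$ has an equivalent uniformly convex norm.*

(ii) *$X_{\mathcal U}$ has the plateau property.*

*Proof.* The alternative follows from Lemma 4.1 and Theorem 3.2. Let $F:B_X\to X^*$ be bounded, with modulus $\omega$. For each $y$ in the open unit ball of $X_{\mathcal U}$, choose a representative $(x_n)$ in $B_X$. Assign to $y$ the functional $(h_n)\mapsto\lim_{\mathcal U}\langle F(x_n),h_n\rangle$. The resulting mapping has modulus $\omega(t/2)$. □

It remains to show that case (ii) occurs. Fix $q>3$. The letters $c$ and $C$ will denote positive constants depending only on $q$. We use finite-dimensional versions of the spaces of Pisier and Xu [**19**].

Let $E_n$ be the space of continuous functions on $[0,n]$ that vanish at $0$ and are affine on each $[i-1,i]$. Integrals without limits are taken over $[0,n]$. Put $\operatorname{Var}x=\int|\dot x|$ and
$$V_r(x)=\min\{\operatorname{Var}p:p\in E_n,\ \|x-p\|_\infty\le r\},\qquad\|x\|^q=\int_0^\infty r^{q-2}V_r(x)\,dr.$$
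The last integral is convex, even and $q$-homogeneous in $x$. We have $\|x\|_\infty-r\le V_r(x)\le\operatorname{Var}x$, and $V_r(x)=0$ for $r\ge\|x\|_\infty$. Hence
$$c\|x\|_\infty^q\le\|x\|^q\le C\|x\|_\infty^{q-1}\operatorname{Var}x,\tag{5}$$
and $\|\cdot\|$ is a norm. Also $V_{r+s}(x+y)\le V_r(x)+V_s(y)$. Since $V_r(x)$ is nonincreasing in $r$,
$$c\|x\|^q\le\sum_{j\in\mathbf Z}2^{j(q-1)}V_{2^j}(x)\le C\|x\|^q.\tag{6}$$

**Lemma 4.2.** *Let $z=\sum_{k\in\mathbf Z}z_k$ be a finite sum in $E_n$ with $\|z_k\|_\infty\le2^{k+1}$. Then*
$$\|z\|^q\le C\sum_k2^{k(q-3)}\int z_k^2|\dot z_k|.$$

*Proof.* Given $w\in E_n$ and $r>0$, let $p\in E_n$ take the value $\operatorname{sgn}(w(i))\max\{|w(i)|-r,0\}$ at each integer $i$. Then $\|w-p\|_\infty\le r$, so
$$V_r(w)\le\operatorname{Var}p\le\int_{\{|w|>r\}}|\dot w|\le r^{-2}\int w^2|\dot w|.$$
Put $\beta_i=1/((i+1)(i+2))$ for $i\ge0$, so that $\sum\beta_i=1$. Since $\|\sum_{k<j}z_k\|_\infty\le2^{j+1}$, we obtain
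$$V_{2^{j+2}}(z)\le\sum_{i\ge0}V_{\beta_i2^j}(z_{j+i})\le4^{-j}\sum_{i\ge0}\beta_i^{-2}\int z_{j+i}^2|\dot z_{j+i}|.$$
Multiply by $2^{j(q-1)}$, sum over $j$, and use (6). The assertion follows because $\sum_i2^{-i(q-3)}\beta_i^{-2}<\infty$. □

**Lemma 4.3.** *There are mappings $F_n:E_n\to E_n^*$ such that, for all $x,y\in E_n$,*
$$\|F_n(x)\|\le C\|x\|^{q-1},\qquad\langle F_n(x)-F_n(y),x-y\rangle\ge c\|x-y\|^q.\tag{7}$$

*Proof.* 1. Fix $n$ and a positive integer $K$. Consider the finite-dimensional space of families $u=(x_k,m_k)_{|k|\le K}$, where $x_k\in E_n$ and $m_k$ is constant on each $(i-1,i)$. The conditions
$$|x_k|\le2^k,\qquad|\dot x_k|\le m_k$$
define a convex polyhedron $D$ in this space. Put
$$Su=\sum_kx_k,\qquad\ell(u)=\sum_k2^{k(q-1)}\int m_k.$$
Define a linear functional $G(u)$, acting on $v=(y_k,\mu_k)$, by
$$\langle G(u),v\rangle=\sum_k2^{k(q-3)}\int\Big(x_km_ky_k+\big(2\cdot4^k-\tfrac12x_k^2\big)\mu_k\Big).$$
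Apart from the weights and a constant term, this is the monotone mapping that Rockafellar [**21**] associates with the saddle function $\frac12x^2m$.

For $u,v\in D$ we have $\langle G(u),u\rangle\ge2\ell(u)$ and $\langle G(u),v\rangle\le\ell(u)+2\ell(v)$. Hence
$$\langle G(u),v-u\rangle\le2\ell(v)-\ell(u).\tag{8}$$
Put $z_k=x_k-y_k$. Then $m_k+\mu_k\ge|\dot z_k|$, so direct expansion and Lemma 4.2 give
$$\langle G(u)-G(v),u-v\rangle=\frac12\sum_k2^{k(q-3)}\int z_k^2(m_k+\mu_k)\ge c\|Su-Sv\|^q.\tag{9}$$

2\. Let $y\in E_n$ satisfy $\|y\|_\infty\le2^{K-1}$. Put $p_{-K}=y$ and $p_{K+1}=0$. For $-K<k\le K$, let $p_k$ attain the minimum defining $V_{2^{k-2}}(y)$. Then $\|y-p_k\|_\infty\le2^{k-2}$ for all these indices. Setting $y_k=p_k-p_{k+1}$ and $\mu_k=|\dot y_k|$, we get $v\in D$ with $Sv=y$. By (6),
$$\ell(v)\le C\|y\|^q+2^{-K(q-1)}\operatorname{Var}y.$$
Now fix $x\ne0$. Since $E_n$ is finite-dimensional, the following holds for all sufficiently large $K$:
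$$\text{each }y\text{ with }\|y\|\le2\|x\|\text{ equals }Sv\text{ for some }v\in D\text{ with }\ell(v)\le C\|x\|^q.\tag{10}$$

3\. For such $K$, put $D_x=\{v\in D:Sv=x\}$. Choose $v_0\in D_x$ and $R>2\ell(v_0)$. The set $D_x\cap\{\ell\le R\}$ is compact and convex, and $G$ is continuous. By the Hartman–Stampacchia theorem [**9**], this set contains a point $u$ with $\langle G(u),v-u\rangle\ge0$ for all its points $v$.

Taking $v=v_0$ in (8) shows that $\ell(u)<R$. Therefore $u$ minimizes the linear functional $G(u)$ on all of $D_x$. Linear programming duality provides a multiplier $\xi_K(x)\in E_n^*$ with
$$\langle G(u),v-u\rangle\ge\langle\xi_K(x),Sv-x\rangle\quad\text{for all }v\in D.\tag{11}$$
For $x=0$, inequality (11) holds with $u=0$ and $\xi_K(0)=0$.

4\. By (8), (10) and (11), we have $\langle\xi_K(x),h\rangle\le C\|x\|^q$ whenever $\|h\|\le\|x\|$. Thus $\|\xi_K(x)\|\le C\|x\|^{q-1}$.

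Let $K$ be large enough for both $x$ and $y$, and let $u$ and $v$ be the corresponding points from step 3. Adding the two instances of (11) and using (9), we obtain
$$\langle\xi_K(x)-\xi_K(y),x-y\rangle\ge\langle G(u)-G(v),u-v\rangle\ge c\|x-y\|^q.$$
Hence $F_n(x)=\lim_{K\to\mathcal U}\xi_K(x)$ satisfies (7). □

**Theorem 4.2.** *For every $q>3$ there are a Banach space $Y$ with the plateau property and a mapping $F:Y\to Y^*$, bounded on bounded sets, such that*
$$\langle F(x)-F(y),x-y\rangle\ge\|x-y\|^q\quad\text{for all }x,y\in Y.$$

*Proof.* Let $Y=(E_n)_{\mathcal U}$. Choose a representative $(x_n)$ of each $x\in Y$ and, with $c$ as in (7), put
$$\langle F(x),(h_n)\rangle=c^{-1}\lim_{\mathcal U}\langle F_n(x_n),h_n\rangle.$$
Lemma 4.3 gives both properties of $F$.

For $1\le i\le n$, let $w_i^n\in E_n$ equal $0$ on $[0,i-1]$ and $1$ on $[i,n]$. Form $T$ with $N_n=n$ and put $y_t=(w^n_{t_n})_n$. This family is bounded by (5).

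A convex combination of the $w_i^n$ with $i\le k$ and a convex combination of those with $i>k$ differ by $1$ at the point $k$. So the first inequality in (5) gives (L1). For most $n$, the $n$th coordinate of an average appearing in (L2) has supremum norm at most $1/m$ and variation at most $2$. The second inequality in (5) then gives $\rho_m^q\le Cm^{1-q}$. Thus $(y_t)$ is a ladder, and Proposition 3.1 applies. □

*Remark* 4.1. The space $Y$ has no equivalent uniformly convex norm, so it falls under case (ii) of Theorem 4.1. The mapping $F$ is strictly monotone and therefore passes the test of [**16**, Theorem 4.1]. No Clarke generalized gradient of a locally Lipschitz function on a nonempty open convex subset of $Y$ passes it.

**5. Discussion of Theorem 3.2.** We finish by describing what remains true for spaces with trivial type.

**5.1. The assumption on type.** As noted in Section 2, the space $\ell_1$ satisfies condition (iii) of Theorem 3.2 but not condition (i). The assumption can nevertheless be dropped if quotients are tested as well.

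**Theorem 5.1.** *A Banach space $X$ has an equivalent uniformly convex norm if and only if every quotient of $X_{\mathcal U}$ has an equivalent strictly convex norm.*

*Proof.* Uniform convexity passes to ultrapowers and to quotients. For the converse, by Theorem 3.2 it suffices to show that $X$ has nontrivial type.

Suppose that it does not. For each $n$, take an $n$-tuple $(x_i^n)$ as in Proposition 1.1(b), and form $T$ with $N_n=n$. The vectors $(x^n_{t_n})_n$ span a copy of $\ell_1(T)$ in $X_{\mathcal U}$. Since $T$ has the cardinality of the continuum, some bounded operator maps this copy onto $\ell_\infty$. It extends to $X_{\mathcal U}$ by the Hahn–Banach theorem, applied in each coordinate. Hence $\ell_\infty/c_0$ is isomorphic to a quotient of $X_{\mathcal U}$. This space has no equivalent strictly convex norm [**4**], a contradiction. □

**5.2. The converse of Theorem 3.1.** For an arbitrary $X$, Theorem 3.1 gives a necessary condition for $X_{\mathcal U}$ to have an equivalent strictly convex norm: every bounded sequence in $X_{\mathcal U}$ must have a subsequence that converges weakly or generates an $\ell_1$ spreading model.

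For spaces with nontrivial type this condition is also sufficient, since it forces $X_{\mathcal U}$ to be reflexive. It is sufficient for Banach lattices too. Indeed, the summing basis of $c_0$ violates the condition, so the lattice $X_{\mathcal U}$ contains no copy of $c_0$. It is then order continuous [**14**, Section 1.a], and Proposition 1.3 applies. We do not know whether the condition is sufficient for all Banach spaces.
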